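# MULTIDISTANCE PROJECTION ALGORITHMS WITH A NEW BREGMAN DISTANCE AT EVERY STEP

Claude

*Autonomous unpublished manuscript*

Given closed convex sets $C_1,\dots,C_I$ in $R^J$, the *convex feasibility problem* (CFP) asks for a point of their intersection $C$. Byrne's *multidistance successive generalized projection* (MSGP) algorithm attaches one Bregman distance to each set and visits the sets cyclically. We let the sets be used in any order, singly or in blocks, and let the distances be chosen afresh at every step. The distances of each step must be jointly dominated by that of a fixed Bregman-Legendre function $h$ whose domain meets $C$.

Two kinds of distance are admitted. A *balanced* distance lies, after rescaling, between two fixed distances, and may be used with any closed convex set. A *nearly separable* distance is comparable, with a fixed constant, to a sum of one-dimensional Bregman distances in finitely many fixed linear forms. It may be used with sets satisfying a closedness condition, which holds for compact sets and for polyhedra. Its summands may degenerate at unrelated rates.

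We prove that the iterates converge for every such choice. The limit lies in $C$ when certain series of weights diverge, and Byrne's theorem is a special case. For linear systems and diagonal quadratic distances we find exactly which weights lead to a solution from every starting point and time. Two examples show that neither the restriction on the distances nor the closedness condition can be omitted.

## 1. INTRODUCTION

Projection algorithms for the CFP approach $C=\bigcap_{i=1}^I C_i$ by way of the individual sets $C_i$. In Bregman's method [3], nearness is measured by

$$D_f(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle, \tag{1}$$

and $x$ is replaced by the minimizer $P^f_{C_i}(x)$ of $D_f(\cdot,x)$ over $C_i$. The cost of a projection depends on how well $f$ suits the set, so it is useful to have several distances available. Censor and Elfving [6] gave a simultaneous method of this kind. Byrne [4, 5] gave a sequential one, the MSGP algorithm:

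$$\nabla h(x^{k+1})=\nabla h(x^k)-\nabla f_i(x^k)+\nabla f_i\big(P^{f_i}_{C_i}(x^k)\big),\qquad i=k\ (\mathrm{mod}\ I)+1. \tag{2}$$

In Theorem 3.1 of [5], the functions $h,f_1,\dots,f_I$ are Bregman-Legendre, $h$ is super-coercive, and $D_h\ge D_{f_i}$. Each $C_i$ meets $\operatorname{int}\operatorname{dom}f_i$, and $C$ meets $\operatorname{dom}h$. The conclusion is that $\{x^k\}$ converges to a point of $C\cap\operatorname{dom}h$, which for hyperplanes minimizes $D_h(\cdot,x^0)$ over that set. The proof passes to subsequences on which the distance is constant, so it depends on there being finitely many distances.

Several known results let the ingredients of a projection method vary with the step.

- Bauschke and Borwein [2] allow the sets to be used in any order, with one distance. The later frameworks of Lorenz, Schöpfer and Wenger [13] and of Kostic and Salzo [12] also keep their distances fixed.
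- Aharoni and Censor [1] allow variable scalar weights on orthogonal projections, asking only that the weights of each set have an infinite sum. Censor and Herman [9] treat weighted Bregman projections for one distance, with weights kept away from zero.
- Component averaging [8] and its block versions [7] use diagonally weighted projections for linear problems.
- Nguyen [14, Corollary 4.6] allows a new function $f_k$ at every step of the unrelaxed cyclic method. He assumes a uniform lower bound $D_{f_k}\ge\alpha D_f$, the near monotonicity $D_{f_{k+1}}\le(1+\eta_k)D_{f_k}$ with $\sum\eta_k<\infty$, and a solution interior to $\operatorname{dom}f$.

To our knowledge, no earlier theorem covers projections onto general compact or polyhedral convex sets in distances that change without restriction on their variation and become arbitrarily ill-conditioned. Theorem 3.1 below does so for the MSGP algorithm, provided the distances are dominated and nearly separable. It allows these to be mixed with balanced distances, which include those of (2). Solutions may lie on the boundary of $\operatorname{dom}h$, and neither cyclic order nor super-coercivity is needed. We retain domination, so over-relaxation, which several of the Euclidean results permit, is not treated.

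The difficulty is that a cluster point $z$ need not belong to any $C_i$, so $D_h(z,x^k)$ need not decrease. We show that, near $z$, its increase is bounded by a constant times a summable quantity, with a constant that does not depend on the distance in use. Trapping the sequence near a cluster point in this way follows the plan of [1]. That diagonal weights admit estimates independent of their size is familiar in weighted least squares (see Stewart [17]), and coordinatewise sign conditions are used to force convergence of trajectories in [10].

Section 2 collects the tools, and Section 3 contains the algorithm and its convergence theorem. Section 4 applies the theorem to coordinate weights. Section 5 gives the two examples of divergence.

## 2. BREGMAN-LEGENDRE FUNCTIONS AND NEARLY SEPARABLE DISTANCES

A closed proper convex function $f$ is *Legendre* if it is essentially smooth and is strictly convex on $\operatorname{int}\operatorname{dom}f$. Its conjugate $f^*$ is then Legendre, and $\nabla f$ maps $\operatorname{int}\operatorname{dom}f$ onto $\operatorname{int}\operatorname{dom}f^*$ with inverse $\nabla f^*$ [16, Theorem 26.5].

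Let $K$ be a closed convex set meeting $\operatorname{int}\operatorname{dom}f$, and let $x\in\operatorname{int}\operatorname{dom}f$. By [2], $p=P^f_K(x)$ is the unique point of $K\cap\operatorname{int}\operatorname{dom}f$ with

$$\langle\nabla f(x)-\nabla f(p),v-p\rangle\le0\qquad\text{for all }v\in K. \tag{3}$$

We use two identities that follow directly from (1). For $u,v\in\operatorname{dom}f$, $m=(u+v)/2$ and $x,p\in\operatorname{int}\operatorname{dom}f$,

$$\langle\nabla f(x)-\nabla f(p),u-p\rangle=D_f(u,p)+D_f(p,x)-D_f(u,x), \tag{4}$$

$$D_f(u,x)+D_f(v,x)-2D_f(m,x)=f(u)+f(v)-2f(m). \tag{5}$$

The right side of (5) does not depend on $x$.

For a differentiable convex function $\phi$ of one variable, $D_\phi(b,a)=\int_a^b(\phi'(s)-\phi'(a))\,ds$. Hence

$$D_\phi(s_3,s_2)\le D_\phi(s_4,s_1)\quad\text{whenever }s_1,s_2,s_3,s_4\text{ is a monotone sequence}. \tag{6}$$

The *Bregman-Legendre* functions were introduced in [2]. We need only the following properties of such a function $g$; they are contained in B1–B3 and R1–R5 of [5, Section 2]. Here $c\in\operatorname{dom}g$ and $u^n,v^n\in\operatorname{int}\operatorname{dom}g$.

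**P1:** If $\{D_g(c,v^n)\}$ is bounded, then $\{v^n\}$ is bounded. If also $v^n\to v$, then $v\in\operatorname{dom}g$ and $D_g(v,v^n)\to0$.

**P2:** If $u^n\to u$ and $v^n\to v$, with $u,v\in\operatorname{dom}g$, and $D_g(u^n,v^n)\to0$, then $u=v$.

**P3:** If $D_g(c,v^n)\to0$, then $v^n\to c$.

**Lemma 2.1** *Let $g$ be Bregman-Legendre and let $c,z\in\operatorname{dom}g$.*

*(a) The set $\operatorname{dom}g^*$ is open.*

*(b) If $x^n,p^n\in\operatorname{int}\operatorname{dom}g$, $D_g(z,x^n)\to0$ and $D_g(p^n,x^n)\to0$, then $p^n\to z$.*

*(c) For each $R\ge0$ there is $\rho>0$ with the following property. If $x\in\operatorname{int}\operatorname{dom}g$, $D_g(c,x)\le R$ and $\|x-z\|\le\rho$, then $2x-z\in\operatorname{int}\operatorname{dom}g$ and $D_g(z,2x-z)\le1$.*

**Proof:** (a) This is known [2], and the argument is short. Suppose $\operatorname{dom}g^*$ contains one of its boundary points $y$. Let $y^n\to y$ along a segment from an interior point, and put $v^n=\nabla g^*(y^n)$. By convexity of $g^*$, the numbers $D_g(c,v^n)=g(c)+g^*(y^n)-\langle y^n,c\rangle$ are bounded. By P1, $\{v^n\}$ is bounded, contrary to the essential smoothness of $g^*$.

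(b) Let $m^n=(z+p^n)/2$, an interior point. Applying (5) with base points $m^n$ and $x^n$ gives

$$D_g(z,m^n)\le D_g(z,x^n)+D_g(p^n,x^n)\to0.$$

By P3, $m^n\to z$, and so $p^n\to z$.

(c) Suppose the conclusion fails for points $x^n\to z$ with $D_g(c,x^n)\le R$. By P1, $D_g(z,x^n)<1$ for large $n$. Fix such an $n$, and put $v(s)=z+s(x^n-z)$ and $\psi(s)=g(v(s))$. For $s\ge1$, as long as $v(s)$ is interior,

$$D_g(z,v(s))=\psi(0)-\psi(s)+s\psi'(s)\ge\psi(0)-\psi(1)+\psi'(s).$$

The left side is continuous in $s$. If $v(s)$ approaches a boundary point of the domain, then $\psi'(s)\to+\infty$ [16, Lemma 26.2]. Failure of either assertion therefore gives an interior point $v^n=v(s_n)$, with $1\le s_n\le2$, such that $D_g(z,v^n)=1$. Since $v^n\to z$, this contradicts P1 with $z$ in place of $c$. ∎

For the rest of this section and the next, fix vectors $a_1,\dots,a_M\in R^J$ and a constant $\kappa\ge1$. We abbreviate $\langle a_l,x\rangle$ to $a_lx$.

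Call a Legendre function $f$ *nearly separable* if there are open intervals $U_l$ and differentiable convex functions $\phi_l:U_l\to R$ such that

$$\operatorname{int}\operatorname{dom}f=\{x\mid a_lx\in U_l\text{ for all }l\}$$

and, for all $u,v$ in this set,

$$\sum_{l=1}^M D_{\phi_l}(a_lu,a_lv)\le D_f(u,v)\le\kappa\sum_{l=1}^M D_{\phi_l}(a_lu,a_lv). \tag{7}$$

The $U_l$ and $\phi_l$ may depend on $f$ in any way. When the $a_l$ are the coordinate vectors, every Legendre function $\sum_j\phi_j(x_j)$ is nearly separable.

Say that a convex set $K$ has *closed shadows* if, for every $S\subseteq\{1,\dots,M\}$, its image under $x\mapsto(a_lx)_{l\in S}$ is closed. Compact convex sets and polyhedra have closed shadows, whatever the $a_l$. Conditions of this type were studied by Klee [11].

**Lemma 2.2** *Let $K$ be a nonempty convex set with closed shadows, and let $z\in R^J$. There are $\delta>0$ and a finite set $V\subseteq K$ with the following property. For each $p\in K$ there is $v\in V$ such that, for every $l$, either*

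*(i) $a_l(v-z)=0$, or*

*(ii) $|a_l(p-z)|\ge\delta$ and $a_l(v-z)$ has the sign of $a_l(p-z)$.*

**Proof:** Translate so that $z=0$. By a *system* we mean a list of conditions on $v$, at most one for each $l$, of the form $a_lv=0$, $a_lv\ge0$ or $a_lv\le0$. Call a system *nearly solvable* if its violations tend to zero along some sequence $v^n\in K$.

We claim that a nearly solvable system has a solution in $K$, and argue by induction on the number of inequalities. If there are none, the claim is the closedness of a shadow.

Otherwise select one inequality, say $a_lv\ge0$. By induction, the remaining conditions have a solution $v\in K$. We are done unless $a_lv<0$. In that case, whenever $a_lv^n>0$, replace $v^n$ by the point of $[v,v^n]$ at which $a_l$ vanishes. By convexity the other violations do not increase, and now $a_lv^n\to0$. Thus the system with $a_lv=0$ in place of $a_lv\ge0$ is nearly solvable. By induction it has a solution, which proves the claim.

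There are finitely many systems. Let $V$ contain one solution in $K$ of each solvable system. By the claim, there is $\delta>0$ such that every point of $K$ violates some condition of each unsolvable system by at least $\delta$.

Given $p\in K$, impose $a_lv=0$ where $|a_lp|<\delta$, and the weak inequality with the sign of $a_lp$ elsewhere. All violations of this system at $p$ are less than $\delta$, so it has a solution $v\in V$. ∎

## 3. THE MSGP ALGORITHM WITH VARIABLE DISTANCES

**Assumptions and notation:**

The sets $C_1,\dots,C_I$ are closed and convex. The function $h$ is Bregman-Legendre, $D=\operatorname{dom}h$, and $C\cap D\ne\emptyset$. Inequalities involving $D_h$ are understood on $D\times\operatorname{int}D$.

For each $i$ we fix a Bregman-Legendre *reference function* $g_i$, with $D\subseteq\operatorname{dom}g_i$ and $D_{g_i}\le D_h$. The choice $g_i=h$ is always available.

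At step $k$ a block $B_k\subseteq\{1,\dots,I\}$ is chosen, together with Legendre functions $f_{k,i}$ for $i\in B_k$, such that

$$D\subseteq\operatorname{dom}f_{k,i},\qquad C_i\cap\operatorname{int}\operatorname{dom}f_{k,i}\ne\emptyset,\qquad \sum_{i\in B_k}D_{f_{k,i}}\le D_h. \tag{8}$$

These choices may depend on the iterates.

The *weight* $t_{k,i}$ is the largest $t\ge0$ such that $D_{f_{k,i}}(u,v)\ge tD_{g_i}(u,v)$ for all $u,v\in\operatorname{int}\operatorname{dom}f_{k,i}$. We put $t_{k,i}=0$ if $i\notin B_k$ or if $\operatorname{dom}f_{k,i}\not\subseteq\operatorname{dom}g_i$.

For every $k$ and every $i\in B_k$, we assume that at least one of the following holds.

**(B)** The function $f_{k,i}$ is *balanced*, meaning that $D_{f_{k,i}}\le\kappa\,t_{k,i}D_h$. In particular $t_{k,i}>0$.

**(S)** The function $f_{k,i}$ is nearly separable, and $C_i$ has closed shadows.

We assign each pair $(k,i)$ to one alternative that it satisfies.

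**The algorithm:**

**Algorithm 3.1** *Let $x^0\in\operatorname{int}D$. For $k=0,1,\dots$ and $i\in B_k$, put*

$$p^{k,i}=P^{f_{k,i}}_{C_i}(x^k),\qquad n^{k,i}=\nabla f_{k,i}(x^k)-\nabla f_{k,i}(p^{k,i}),$$

*and let*

$$x^{k+1}=\nabla h^*\Big(\nabla h(x^k)-\sum_{i\in B_k}n^{k,i}\Big). \tag{9}$$

**Preliminary results:**

Write $E_k=D_h-\sum_{i\in B_k}D_{f_{k,i}}$. By (8), this is the Bregman distance of a differentiable convex function on $\operatorname{int}D$. Define the nonnegative numbers

$$\gamma_{k,i}=D_{f_{k,i}}(p^{k,i},x^k)+D_{f_{k,i}}(x^{k+1},p^{k,i}),\qquad \gamma_k=E_k(x^{k+1},x^k)+\sum_{i\in B_k}\gamma_{k,i}.$$

Our first proposition is a block form of Byrne's identity [5, Proposition 3.1].

**Proposition 3.1** *The iterates are well defined and lie in $\operatorname{int}D$. For every $u\in D$,*

$$D_h(u,x^{k+1})=D_h(u,x^k)-\gamma_k+\sum_{i\in B_k}\langle n^{k,i},u-p^{k,i}\rangle. \tag{10}$$

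**Proof:** Suppose $x^k\in\operatorname{int}D$, and let $y$ be the argument of $\nabla h^*$ in (9). On $D$, the nonnegative function

$$G(u)=E_k(u,x^k)+\sum_{i\in B_k}D_{f_{k,i}}(u,p^{k,i})$$

differs from $h(u)-\langle y,u\rangle$ by a constant. Thus $h^*(y)<\infty$, and $y\in\operatorname{int}\operatorname{dom}h^*$ by Lemma 2.1(a). It follows that $x^{k+1}\in\operatorname{int}D$ and

$$G(u)=G(x^{k+1})+D_h(u,x^{k+1}).$$

On the other hand, (4) gives

$$G(u)=D_h(u,x^k)+\sum_{i\in B_k}\Big(\langle n^{k,i},u-p^{k,i}\rangle-D_{f_{k,i}}(p^{k,i},x^k)\Big).$$

Equating the two expressions yields (10). ∎

Fix $c\in C\cap D$ and put $R=D_h(c,x^0)$. For $u=c$, the inner products in (10) are nonpositive by (3). Therefore

$$D_h(c,x^{k+1})\le D_h(c,x^k)\le R,\qquad \sum_k\gamma_k\le R. \tag{11}$$

By P1, $\{x^k\}$ is bounded. Each cluster point $z$ lies in $D$, and $D_h(z,x^k)\to0$ along any subsequence converging to $z$.

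Because the distances may degenerate, it is not immediate from (11) that the steps become short.

**Proposition 3.2** $\|x^{k+1}-x^k\|\to0$.

**Proof:** Otherwise there is a subsequence along which $x^k\to z$ and $x^{k+1}\to z'$, with $z,z'\in D$ and $z\ne z'$. We may assume that the block $B_k$ and the assignment of its members to (B) and (S) are constant along it.

Let $i$ be of type (B). We first show that $t_{k,i}\to0$. If the weights stayed away from zero along a further subsequence, (11) would give

$$D_{g_i}(p^{k,i},x^k)\to0,\qquad D_{g_i}(x^{k+1},p^{k,i})\to0.$$

Since $D_{g_i}(z,x^k)\le D_h(z,x^k)\to0$, Lemma 2.1(b) would give $p^{k,i}\to z$, and P2 would give $z'=z$. So $t_{k,i}\to0$. Consequently, for large $k$ in the subsequence, the distances of type (B) have sum at most $D_h/2$.

Divide the segment from $x^k$ to $x^{k+1}$ into $IM+1$ equal pieces. For given $i$ and $l$, the number $a_lp^{k,i}$ lies strictly between the endpoint values of $a_l$ on at most one piece. Hence there is a piece on which this happens for no pair $(i,l)$. Call its endpoints $v^k$ and $u^k$, with $v^k$ the nearer to $x^k$.

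Let $i$ be of type (S), and write $p=p^{k,i}$. For each $l$, at least one of the sequences

$$(a_lx^k,\ a_lv^k,\ a_lu^k,\ a_lp),\qquad(a_lp,\ a_lv^k,\ a_lu^k,\ a_lx^{k+1})$$

is monotone. By (6), the functions $\phi_l$ belonging to $f_{k,i}$ satisfy

$$D_{\phi_l}(a_lu^k,a_lv^k)\le D_{\phi_l}(a_lp,a_lx^k)+D_{\phi_l}(a_lx^{k+1},a_lp).$$

Summing over $l$ and using (7), we get $D_{f_{k,i}}(u^k,v^k)\le\kappa\gamma_{k,i}$. Applying (6) along the segment also gives $E_k(u^k,v^k)\le E_k(x^{k+1},x^k)$. Adding all the contributions,

$$D_h(u^k,v^k)\le\kappa\gamma_k+\tfrac12D_h(u^k,v^k).$$

Thus $D_h(u^k,v^k)\to0$. Along a further subsequence, $u^k$ and $v^k$ converge to distinct points of $[z,z']\subseteq D$. This contradicts P2. ∎

The next estimate is the central one. The point $z$ is not assumed to lie in any of the sets.

**Proposition 3.3** *For each $z\in D$ there are $\rho,L>0$ such that*

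$$D_h(z,x^{k+1})\le D_h(z,x^k)+L\gamma_k \tag{12}$$

*whenever both $x^k$ and $x^{k+1}$ are within distance $\rho$ of $z$.*

**Proof:** By (10), it is enough to prove

$$\langle n^{k,i},z-p^{k,i}\rangle\le L\gamma_{k,i}. \tag{13}$$

We find constants $\rho$ and $L$ for each $i$ and each of the two types. The smallest $\rho$ and the largest $L$ then serve for all. Write $f=f_{k,i}$, $p=p^{k,i}$, $n=n^{k,i}$ and $t=t_{k,i}$.

*Type (S).* Take $\delta$ and $V$ from Lemma 2.2, applied to $C_i$ and $z$. Choose $\rho,\varepsilon>0$ so that

$$\rho\|a_l\|\le\delta/2,\qquad \varepsilon|a_l(z-v)|\le\delta/2\qquad\text{for all }l\text{ and all }v\in V.$$

These constants do not depend on $f$. Let $v\in V$ be the point that the lemma associates with $p$, and put

$$u=p+\varepsilon(z-v).$$

In case (i) of the lemma, $a_lu=a_lp$. In case (ii), $a_lp$ is at distance at least $\delta$ from $a_lz$, and $a_lu$ is reached by moving from $a_lp$ toward $a_lz$ by at most $\delta/2$. Also $|a_l(x^{k+1}-z)|\le\delta/2$. So in both cases $a_lu$ lies between $a_lp$ and $a_lx^{k+1}$.

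It follows that $u\in\operatorname{int}\operatorname{dom}f$. By (6) and (7),

$$D_f(u,p)\le\kappa D_f(x^{k+1},p).$$

Since $v\in C_i$, (3) and (4) now give

$$\langle n,z-p\rangle\le\langle n,z-v\rangle=\frac1\varepsilon\langle n,u-p\rangle\le\frac1\varepsilon\big(D_f(u,p)+D_f(p,x^k)\big)\le\frac\kappa\varepsilon\,\gamma_{k,i}.$$

*Type (B).* If $z\in C_i$, then (13) follows from (3). Suppose that $z\notin C_i$.

There is $\eta>0$ such that $D_{g_i}(p',x)\ge\eta$ whenever

$$p'\in C_i\cap\operatorname{int}\operatorname{dom}g_i,\quad x\in\operatorname{int}D,\quad D_h(c,x)\le R,\quad\|x-z\|\le\eta.$$

Indeed, otherwise there would be a sequence of such pairs with $x\to z$ and $D_{g_i}(p',x)\to0$. By P1, $D_{g_i}(z,x)\le D_h(z,x)\to0$. Lemma 2.1(b) would then give $p'\to z$, so that $z\in C_i$.

Take $\rho\le\eta$. Then

$$\eta t\le D_f(p,x^k)\le\gamma_{k,i}.$$

Reduce $\rho$ so that Lemma 2.1(c) applies to $h$. The point $q=2x^{k+1}-z$ then lies in $\operatorname{int}D$, and (B) gives $D_f(z,q)\le\kappa t$. Applying (5) to the pair $z,q$, with base points $p$ and $q$, we obtain

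$$D_f(z,p)+D_f(q,p)-2D_f(x^{k+1},p)=D_f(z,q)-2D_f(x^{k+1},q)\le\kappa t.$$

Hence, by (4),

$$\langle n,z-p\rangle\le D_f(z,p)+D_f(p,x^k)\le2\gamma_{k,i}+\kappa t\le(2+\kappa/\eta)\gamma_{k,i}.$$

This proves (13) for both types. ∎

**The convergence theorem:**

**Theorem 3.1** *Let $h$ be Bregman-Legendre, with $C\cap\operatorname{dom}h\ne\emptyset$. Let the blocks and distances in Algorithm 3.1 be chosen in any way that satisfies (8), with each pair $(k,i)$, $i\in B_k$, satisfying (B) or (S). Then the following hold.*

*(a) The sequence $\{x^k\}$ converges to a point $x^\infty\in\operatorname{dom}h$, and $D_h(x^\infty,x^k)\to0$.*

*(b) The limit lies in $C_i$ for every $i$ with $\sum_kt_{k,i}=\infty$. If all these series diverge, then $x^\infty\in C$.*

*(c) If the $C_i$ are affine, then $x^\infty$ is the unique minimizer of $D_h(\cdot,x^0)$ over the translate of $C$ that passes through $x^\infty$. If also $x^\infty\in C$ and $x^0$ minimizes $h$, then $x^\infty$ minimizes $h$ over $C$.*

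**Proof:** (a) Let $z$ be a cluster point, and take $\rho$ and $L$ from Proposition 3.3. By P3, for every sufficiently small $\varepsilon>0$, the inequality $D_h(z,x)\le\varepsilon$ implies $\|x-z\|\le\rho/2$. Fix such an $\varepsilon$.

By P1, (11) and Proposition 3.2, there is $m$ such that

$$D_h(z,x^m)+L\sum_{k\ge m}\gamma_k\le\varepsilon,\qquad \|x^{k+1}-x^k\|\le\rho/2\quad\text{for all }k\ge m.$$

We show by induction that, for all $k\ge m$,

$$D_h(z,x^k)\le D_h(z,x^m)+L\sum_{j=m}^{k-1}\gamma_j\le\varepsilon.$$

This holds for $k=m$. If it holds for $k$, then $\|x^k-z\|\le\rho/2$, and hence $\|x^{k+1}-z\|\le\rho$. Inequality (12) then gives it for $k+1$.

Since $\varepsilon$ is arbitrarily small, $D_h(z,x^k)\to0$. By P3, $x^k\to z=:x^\infty$.

(b) Summing over the steps with $t_{k,i}>0$, we have

$$\sum_kt_{k,i}D_{g_i}(p^{k,i},x^k)\le\sum_k\gamma_k<\infty.$$

If $\sum_kt_{k,i}=\infty$, then $D_{g_i}(p^{k,i},x^k)\to0$ along a subsequence. Also $D_{g_i}(x^\infty,x^k)\le D_h(x^\infty,x^k)\to0$. By Lemma 2.1(b), $p^{k,i}\to x^\infty$ along that subsequence, so $x^\infty\in C_i$.

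(c) Let $u\in D$, with $u-x^\infty$ parallel to $C$. By (3), every $n^{k,i}$ is orthogonal to $u-x^\infty$. Comparing (10) for $u$ and for $x^\infty$ shows that $D_h(u,x^k)-D_h(x^\infty,x^k)$ does not depend on $k$. Therefore

$$D_h(u,x^0)-D_h(x^\infty,x^0)=\lim_kD_h(u,x^k)\ge0.$$

By P3, equality forces $u=x^\infty$. If $x^0$ minimizes $h$, then $D_h(\cdot,x^0)=h-h(x^0)$, which gives the last assertion. ∎

To recover Theorem 3.1 of [5], take singleton blocks in cyclic order and $f_{k,i}=g_i=f_i$. Then (B) holds with $\kappa=1$, and $t_{k,i}=1$ whenever $i\in B_k$.

More generally, (B) holds for $f_{k,i}=t_{k,i}f_i$, where the $t_{k,i}$, $i\in B_k$, are any positive numbers with sum at most one. Thus the divergent-series condition of [1] suffices for Byrne's distances and arbitrary closed convex sets satisfying (8), even when all solutions lie on the boundary of $\operatorname{dom}h$.

## 4. PROJECTIONS WITH COORDINATE WEIGHTS

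**Assumptions:**

Let $\varphi(s)$ be either $s^2/2$ or $s\log s-s$, and put

$$h(x)=\sum_j\varphi(x_j),\qquad f_{k,i}(x)=\sum_jw^k_{ij}\varphi(x_j).$$

Both $\varphi$ and $h$ are Bregman-Legendre [2]. The numbers $w^k_{ij}$ are positive for $i\in B_k$ and zero otherwise, and $\sum_iw^k_{ij}\le1$ for each $j$. Each $C_i$ is a compact convex set or a polyhedron and meets $\operatorname{int}\operatorname{dom}h$. As before, $C\cap\operatorname{dom}h\ne\emptyset$.

**The iterations:**

In the quadratic case, (9) is a form of component averaging:

$$x_j^{k+1}=x_j^k+\sum_{i\in B_k}w^k_{ij}\,(p_j^{k,i}-x_j^k). \tag{14}$$

In the entropy case it is the multiplicative iteration

$$x_j^{k+1}=x_j^k\prod_{i\in B_k}\big(p_j^{k,i}/x_j^k\big)^{w^k_{ij}}. \tag{15}$$

Call a nonempty set $S$ of coordinates *persistent for $i$* if

$$\sum_k\min_{j\in S}w^k_{ij}=\infty.$$

**Corollary 4.1** *Under the assumptions of this section, (14) and (15) converge for every choice of weights. If $S$ is persistent for $i$, then the limit agrees on $S$ with some point of $C_i$.*

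**Proof:** Condition (S) holds with $\kappa=1$ and the coordinate vectors as the $a_l$. So Theorem 3.1(a) applies.

If $S$ is persistent for $i$, then (11) gives a subsequence along which $\sum_{j\in S}D_\varphi(p_j^{k,i},x_j^k)\to0$. Lemma 2.1(b), applied to $\varphi$, shows that $p_j^{k,i}\to x_j^\infty$ along it, for each $j\in S$. The conclusion follows because the shadow of $C_i$ on $S$ is closed. ∎

**An exact criterion for linear systems:**

Suppose now that the $C_i$ are affine. Let $N_i$ be the space of vectors normal to $C_i$, and let $N=\sum_iN_i$.

An *elementary vector* of $N_i$ is a nonzero member whose support is minimal under inclusion. Up to scaling there are finitely many. We use the following theorem of Rockafellar [15]: every nonzero $n\in N_i$ is a sum of at most $J$ elementary vectors $e$ of $N_i$, each satisfying $e_jn_j>0$ whenever $e_j\ne0$.

Let $N'$ be the span, over all $i$, of those elementary vectors of $N_i$ whose supports are persistent for $i$.

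**Theorem 4.1** *For affine sets with $C\ne\emptyset$ and a given sequence of weights as above, the following are equivalent.*

*(i) $N'=N$.*

*(ii) For every $m$ and every vector $x^m$, iteration (14), started from $x^m$ at step $m$, converges to the orthogonal projection of $x^m$ onto $C$.*

**Proof:** Translate so that $0\in C$.

Assume (i). Let $e$ be an elementary vector of $N_i$ whose support is persistent for $i$. By Corollary 4.1, $\langle e,x^\infty\rangle=0$. Thus $x^\infty\in N^\perp=C$, and Theorem 3.1(c) gives (ii).

Now suppose that (i) fails, and choose a unit vector $d\in N$ orthogonal to $N'$. Step $k$ of (14) is a linear map $x\mapsto x-T_kx$. It has norm at most one, by (11) with $c=0$.

Fix $k$ and $i\in B_k$. Let $p$ be the weighted projection of $d$ onto $C_i$. The vector $n$ with entries $n_j=w^k_{ij}(d_j-p_j)$ belongs to $N_i$, and $T_kd$ is the sum of these vectors over $i\in B_k$.

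If $n\ne0$, let $e$ be a term in its decomposition into elementary vectors, and let $S$ be the support of $e$. The sign condition gives $|e_j|\le|n_j|$. There is $\theta>0$, depending only on the spaces $N_i$, such that $e_j^2\ge\theta\|e\|^2$ for all $j\in S$. Hence

$$\|e\|\ge\langle e,d\rangle=\langle e,d-p\rangle=\sum_{j\in S}\frac{e_jn_j}{w^k_{ij}}\ge\frac{\theta\|e\|^2}{\min_{j\in S}w^k_{ij}}.$$

In particular $\langle e,d\rangle>0$, so $S$ is not persistent for $i$. Moreover $\|e\|\le\theta^{-1}\min_{j\in S}w^k_{ij}$. There are finitely many pairs $(i,S)$, and therefore $\sum_k\|T_kd\|<\infty$.

Choose $m$ with $\sum_{k\ge m}\|T_kd\|<1$, and start from $x^m=d$. Since

$$\|x^{k+1}-d\|\le\|x^k-d\|+\|T_kd\|,$$

we have $\|x^\infty-d\|<1$. But the orthogonal projection of $d$ onto $C$ is $0$, so (ii) fails. ∎

For the single hyperplane $\sum_jx_j=0$, with $g_1=h$, condition (i) says exactly that $\sum_kt_{k,1}=\infty$. So the divergence condition in Theorem 3.1(b) cannot be weakened in general.

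## 5. TWO EXAMPLES OF DIVERGENCE

In both examples $h(x)=g_i(x)=\|x\|^2/2$, the blocks are singletons, and the distances are positive definite quadratics satisfying (8).

**Domination alone is not enough:**

Let $e_1,e_2,e_3$ be the standard basis of $R^3$, and let $C_1$ and $C_2$ be the lines spanned by $e_1$ and $e_2$.

Suppose $x\ne0$ is orthogonal to $C_i$. Let $w$ be a unit vector orthogonal to $C_i$ that makes an angle $\theta\in(0,\pi/2)$ with $x$, and put

$$f(u)=\tfrac12\big(\|u\|^2-\cos\theta\,\langle w,u\rangle^2\big).$$

By (3), $P^f_{C_i}(x)=0$. The next iterate is therefore $\cos\theta\,\langle w,x\rangle w$. This step turns $x$ through the angle $\theta$ and multiplies its length by $\cos^2\theta$. Taking $\nu$ such steps, with $\theta=\pi/(2\nu)$, makes a quarter turn about $C_i$ and multiplies the length by at least $1-\pi^2/(4\nu)$.

Start at $e_1$, and use quarter turns to pass repeatedly through the directions

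$$e_1,\ e_3,\ e_2,\ e_3,\ e_1,\ \dots,$$

with $\nu=4m^2$ in the $m$th turn. The lengths stay bounded away from zero, so the sequence does not converge.

Each time the iterate arrives on $C_i$, insert one step for that set with $f=h$. This step leaves the iterate unchanged and has weight one. Both series $\sum_kt_{k,i}$ then diverge. Thus some restriction such as (B) or (S) is needed even under the hypothesis of Theorem 3.1(b).

**Closed shadows are needed:**

Let $u^1$ be a unit vector in $R^2$. Obtain $u^{m+1}$ by turning $u^m$ through the angle $1/m$ and multiplying by $\cos^2(1/m)$. The lengths decrease to a positive limit, and $\{u^m\}$ does not converge. Put

$$b_m=\frac{u^m-u^{m+1}}{\|u^m-u^{m+1}\|},\qquad\theta_m=\langle b_m,u^{m+1}\rangle.$$

Then $0<\theta_m\le1$, because

$$\langle u^m-u^{m+1},u^{m+1}\rangle=\|u^m\|^2\big(\cos^3(1/m)-\cos^4(1/m)\big).$$

Let $\alpha_1=1$ and $\alpha_{m+1}=2\alpha_m/\min(\theta_m,\theta_{m+1})$. In $R^2\times R\times R$, define the closed convex cones

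$$C_1=\{(u,v,w)\mid\langle b_m,u\rangle\le\alpha_mv+w/\alpha_m\ \text{for all }m\},\qquad C_2=\{(u,0,0)\mid u\in R^2\}.$$

Suppose that $u$ and $u'=u-sb_m$ both lie on $[u^m,u^{m+1}]$, where $0<s\le\theta_m/(2\alpha_m^2)$. Put $\theta=\langle b_m,u'\rangle$, so that $\theta\ge\theta_m$, and let

$$p=\Big(u',\ \frac{\theta}{2\alpha_m},\ \frac{\theta\alpha_m}{2}\Big).$$

The $m$th inequality defining $C_1$ is an equality at $p$. For $j\ne m$, the right side of the $j$th inequality at $p$ is

$$\frac\theta2\Big(\frac{\alpha_j}{\alpha_m}+\frac{\alpha_m}{\alpha_j}\Big)\ge1\ge\langle b_j,u'\rangle.$$

So $p\in C_1$. Let $f$ be the diagonal quadratic with weights

$$1,\quad1,\quad 2s\alpha_m^2/\theta,\quad 2s/(\theta\alpha_m^2),$$

all of which lie in $(0,1]$. For $x=(u,0,0)$,

$$\nabla f(x)-\nabla f(p)=s\,(b_m,\,-\alpha_m,\,-1/\alpha_m).$$

This is an outer normal to $C_1$ at $p$, so $p=P^f_{C_1}(x)$ by (3). One step for $C_1$ with this $f$, followed by one step for $C_2$ with $f=h$, carries $(u,0,0)$ to $(u',0,0)$.

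Dividing each segment into sufficiently short pieces, we obtain a run of Algorithm 3.1 that visits every point $(u^m,0,0)$, and hence does not converge. The order is cyclic, $0\in C$, and all the distances are separable. The only hypothesis of Theorem 3.1 that fails is the closedness of the shadows of $C_1$.

## SUMMARY

The MSGP algorithm does not require a fixed finite list of distances. Suppose that a Bregman-Legendre function, whose domain meets $C$, dominates the distances of every step. If each distance is balanced, or is nearly separable and used with a set having closed shadows, then the iterates converge, whatever the order and the blocks. The limit satisfies every constraint whose weights have an infinite sum, and for affine sets it retains the minimizing property found by Byrne.

For diagonal quadratic distances and linear systems, the elementary vectors with persistent support decide exactly when a solution is reached from every starting point and time. Without the restriction on the distances, or without closed shadows, the iterates can fail to converge.
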